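# RADEMACHER PENALTIES ARE OPTIMAL ESTIMATES OF THE IDEAL PENALTY

Claude

*Autonomous unpublished manuscript*

The expected sup-norm of the empirical process is the "ideal" penalty of structural risk minimization. Symmetrization relates it to the Rademacher penalty only up to a factor of four. We determine how accurately it can be estimated from the data. For every class of sets and every distribution, the centered Rademacher penalty, taken with constant one, is within $O(h/n)$ of the ideal penalty, where $h$ is the VC-entropy. This is the square of the usual order of the penalty itself, and no statistic has a smaller order of error in the minimax sense. The proof rests on a sharp comparison inequality. When a sum of independent bounded vectors in $\mathbb R^p$ is replaced by a Gaussian vector with the same covariance, its expected maximum changes by $O(\log p)$, whatever the covariance and the number of summands. It follows that the Gaussian and bootstrap approximations of maxima with variances bounded below are valid under the optimal condition $\log^3p=o(n)$, with no assumption on the correlations. Finally, when the entropy is unrestricted, no data dependent penalty improves on the factor four.

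*Index Terms:* Ideal Penalty, Rademacher Penalty, Symmetrization, Gaussian Approximation, Bootstrap, Minimax Lower Bounds

**1. Ideal penalties and their estimates.** Let $X_1,\dots,X_n$ be independent observations with distribution $P$ in a measurable space $S$, and let $P_n$ be their empirical measure. Let $\mathcal F$ be a countable class of measurable functions from $S$ into $[0,1]$. In classification, $\mathcal F$ consists of the indicators of the error sets of the decision rules. Put
$$\Delta_n(\mathcal F):=\|P_n-P\|_{\mathcal F}=\sup_{f\in\mathcal F}|P_nf-Pf|.$$

Koltchinskii (2001) identified $\mathbb E\Delta_n(\mathcal F)$ as the ideal complexity penalty. Because it depends on $P$, he replaced it by $R_n(\mathcal F):=\|n^{-1}\sum_i r_i\delta_{X_i}\|_{\mathcal F}$, where $r_i$ are independent random signs. Bartlett, Boucheron and Lugosi (2002) made closely related proposals. The replacement is justified by the symmetrization inequalities
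$$\tfrac12\mathbb ER_n(\mathcal F)-\frac1{2\sqrt n}\le\mathbb E\Delta_n(\mathcal F)\le2\,\mathbb ER_n(\mathcal F).\tag{1.1}$$
The uncertainty left by (1.1) is as large as the penalty itself. Similar constants occur for the bootstrap penalties of Fromont (2007). They disappear in the limit for a fixed Donsker class (Giné and Zinn (1990)) and in special models such as histogram regression (Arlot (2009)). Structural risk minimization, however, deals with general classes that grow with $n$. We ask how well the ideal penalty can be estimated for such classes, by any statistic.

We use the centered and averaged form of the Rademacher penalty,
$$\rho_n(\mathcal F):=\mathbb E_r\Big\|n^{-1}\sum_{i=1}^nr_i(\delta_{X_i}-P_n)\Big\|_{\mathcal F},$$
where $\mathbb E_r$ is the expectation over the signs. The size of the class is measured by
$$h=h_n(\mathcal F,P):=\begin{cases}\log(2\,\mathrm{card}\,\mathcal F)&\text{if $\mathcal F$ is finite,}\\[2pt] 1+\mathbb E\log\mathrm{card}\{(f(X_1),\dots,f(X_n)):f\in\mathcal F\}&\text{if $\mathcal F$ consists of indicators.}\end{cases}$$
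When both definitions apply, we take the smaller value. For sets of VC-dimension $V$, $1\le V\le n$, we have $h\le1+V\log(en/V)$. For a particular distribution $h$ can be much smaller. Throughout, $C$ denotes numerical constants whose values may change.

The ideal penalty is at most $C\sqrt{h/n}$. We prove that, with probability at least $1-6e^{-t}$,
$$|\rho_n(\mathcal F)-\mathbb E\Delta_n(\mathcal F)|\le C\,\frac{h+t}{n}\tag{1.2}$$
(Theorem 3.1), and that the order $h/n$ is minimax optimal (Theorem 4.1). If nothing is assumed about $h$, the ratio $4$ of the two constants in (1.1) is the best that any statistic can guarantee (Theorem 4.2). Thus Rademacher penalization is optimal in both regimes.

The earlier results closest to (1.2) come from Lindeberg's method applied to a smooth approximation of the maximum (Chatterjee (2005), Carmona and Hu (2006), Chernozhukov, Chetverikov and Kato (2013, 2017)). For finite classes this method compares expected maxima with error $(h/n)^{2/3}$, or $(h/n)^{3/4}$ when third moments match.

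For the distribution of the maximum of $p$ bounded averages with arbitrary correlations, Chernozhukov, Chetverikov, Kato and Koike (2022) obtained the error $(\log^5(pn)/n)^{1/4}$. The third power of $\log p$ is necessary (see Fang and Koike (2021)). Chernozhukov, Chetverikov and Koike (2023) reached it, up to a factor $\log n$ and with the rate $n^{-1/2}$, when the smallest eigenvalue of the correlation matrix is bounded away from zero. Classes of decision rules, whose members are often nearly equal, do not satisfy this condition. Corollary 2.5 below gives $(\log^3p/n)^{1/4}$ without it.

Section 2 contains the comparison inequality and Section 3 its statistical consequences. The lower bounds are stated in Section 4 and proved in Section 5.

**2. A comparison inequality for expected maxima.** In this section the summands need not be identically distributed.

**2.1. Theorem.** *Let $\xi_1,\dots,\xi_n$ be independent centered random vectors in $\mathbb R^p$ with $\|\xi_i\|_\infty\le B$. Let $Y:=\sum_i\xi_i$, and let $G$ be a centered Gaussian vector with the covariance of $Y$. Then, for all $a\in\mathbb R^p$,*
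$$\Big|\mathbb E\max_{j\le p}(a_j+Y_j)-\mathbb E\max_{j\le p}(a_j+G_j)\Big|\le CB\log p.\tag{2.1}$$

The proof gives $C=25200$, which we have not tried to improve. The order of the bound is sharp. Indeed, index the coordinates by $v\in\{-1,1\}^n$ and take $\xi_i=(r_iv_i)_v$ and $a=0$. The two expectations are then $n$ and $n\sqrt{2/\pi}$, while $\log p=n\log2$.

We replace the summands one at a time. The main step bounds the error of one replacement by the information that the summand carries about the location of the maximum. The total information is at most $\log p$. Charging a one-step loss to an information gain is a device of Russo and Van Roy (2016) in bandit problems. Conjugates of smoothed maxima, which we also use, appear in online learning (Abernethy, Lee, Sinha and Tewari (2014)).

Call $\Psi:\mathbb R^p\to\mathbb R$ a *smoothed maximum* if
$$\Psi(b)=\mathbb E\log\sum_{j=1}^p\exp(b_j+\Gamma_j)$$
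for some centered, possibly degenerate, Gaussian vector $\Gamma$. Such a function is smooth and convex, and $\Psi(b)\ge\max_jb_j$. Its gradient
$$q_j(b)=\mathbb E\,\frac{e^{b_j+\Gamma_j}}{\sum_le^{b_l+\Gamma_l}}$$
is a probability vector with positive entries, and $q_j(b+u)\le e^{2\|u\|_\infty}q_j(b)$.

The fraction under the expectation is a log-concave function of $b+\Gamma$. Marginals of log-concave functions are log-concave (Prékopa (1973)), so *each $q_j$ is log-concave*. Fix $b$, write $q=q(b)$, and define
$$s_j(u):=\partial_u\log q_j(b),\qquad I(u):=\sum_jq_js_j(u)^2,$$
where $\partial_u$ is the derivative in the direction $u$. The functions $s_j$ are linear, and
$$|s_j(u)|\le2\|u\|_\infty,\qquad q_j(b+u)\le q_je^{s_j(u)},\qquad u\in\mathbb R^p.\tag{2.2}$$

For probability vectors $\mu,\nu$, let $H(\mu)$ be the entropy, $K(\mu|\nu)$ the Kullback–Leibler divergence, and $d^2(\mu,\nu):=\sum_j(\sqrt{\mu_j}-\sqrt{\nu_j})^2$. Recall that $d$ is a metric, that $d^2(\mu,\nu)\le K(\mu|\nu)$, and that $d^2(\mu,\nu)\le\|\mu-\nu\|_1$.

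**2.2. Lemma.** *If $\|u\|_\infty\le1/8$, then*
$$\|q(b+u)-q-\partial_uq\|_1\le2I(u).\tag{2.3}$$
*If $\xi$ is a centered random vector with $\|\xi\|_\infty\le1/8$, then, for every probability vector $\nu$,*
$$\mathbb EI(\xi)\le21\,\mathbb Ed^2(q(b+\xi),\nu).\tag{2.4}$$

**Proof.** We have $\partial_uq_j=q_js_j(u)$, and $e^x\le1+x+x^2$ for $|x|\le1$. By (2.2), the $j$th coordinate of the vector in (2.3) is at most $q_js_j(u)^2$. The coordinates sum to zero, so the $\ell_1$-norm is twice the sum of their positive parts. This proves (2.3).

Write $q':=q(b+\xi)$. Since $|s_j(\xi)|\le1/4$, (2.3) gives
$$I(\xi)=\sum_js_j(\xi)\,\partial_\xi q_j\le\sum_js_j(\xi)(q'_j-q_j)+\tfrac12I(\xi).$$
Take expectations. As $\mathbb Es_j(\xi)=0$, we may replace $q_j$ in the last sum by the constant $c_j:=\min(\nu_j,e^{1/4}q_j)$. Since $q_j'\le e^{1/4}q_j$,
$$|q'_j-c_j|=\big(\sqrt{q'_j}+\sqrt{c_j}\big)\big|\sqrt{q'_j}-\sqrt{c_j}\big|\le2e^{1/8}\sqrt{q_j}\,\big|\sqrt{q_j'}-\sqrt{\nu_j}\big|.$$
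By the Cauchy–Schwarz inequality,
$$\tfrac12\mathbb EI(\xi)\le2e^{1/8}(\mathbb EI(\xi))^{1/2}(\mathbb Ed^2(q',\nu))^{1/2}.$$
Since $16e^{1/4}<21$, (2.4) follows. □

**2.3. Lemma.** *Let $\xi$ be centered with $\|\xi\|_\infty\le\varepsilon:=1/12600$, and let $\eta$ be a centered Gaussian vector with the same covariance. Then, for every smoothed maximum $\Psi$, every $b$ and every probability vector $\nu$,*
$$|\mathbb E\Psi(b+\xi)-\mathbb E\Psi(b+\eta)|\le\tfrac12\,\mathbb Ed^2(q(b+\xi),\nu).$$

**Proof.** Put $v_j:=\mathbb Es_j(\xi)^2=\mathbb Es_j(\eta)^2\le1/16$ and $J:=\mathbb EI(\xi)=\sum_jq_jv_j$. We have $\Psi(b+\xi)-\Psi(b)=\int_0^1\langle q(b+x\xi),\xi\rangle\,dx$. Therefore (2.3) yields
$$\big|\mathbb E\Psi(b+\xi)-\Psi(b)-\tfrac12\mathbb E\langle\partial_\xi q,\xi\rangle\big|\le\tfrac23\varepsilon J.\tag{2.5}$$

The vector $\eta$ is unbounded and needs a different argument. For $\tau\in[0,1]$, the function $\mathbb E\Psi(\cdot+\sqrt\tau\eta)$ is again a smoothed maximum. Let $q^\tau$ be its gradient and $I^\tau$ the corresponding quadratic form at $b$. By Gaussian integration by parts and the equality of the covariances,
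$$\mathbb E\Psi(b+\eta)-\Psi(b)=\tfrac12\int_0^1\mathbb E\langle\partial_\xi q^\tau(b),\xi\rangle\,d\tau.\tag{2.6}$$

Let $\|u\|_\infty\le\varepsilon$. By (2.2),
$$q_j^\tau(b+u)=\mathbb Eq_j(b+u+\sqrt\tau\eta)\le q_je^{s_j(u)+v_j/2}\le q_j\big(1+s_j(u)+2s_j(u)^2+v_j\big).$$
As in the proof of (2.3), it follows that
$$\|q^\tau(b+u)-q-\partial_uq\|_1\le4I(u)+2J.\tag{2.7}$$
The vector $q+\partial_uq$ is a probability vector with $d^2(q+\partial_uq,q)\le I(u)$. Hence, by (2.7) and the triangle inequality,
$$d^2(q^\tau(b\pm u),q)\le10I(u)+4J.$$
Apply (2.4) to $q^\tau$, with $\nu=q$ and with the random vector equal to $\pm u$ with equal probabilities. This gives $I^\tau(u)\le21(10I(u)+4J)$.

Now combine (2.3) for $q^\tau$ with (2.7) at $u$ and at $0$:
$$\|\partial_uq^\tau(b)-\partial_uq\|_1\le2I^\tau(u)+4I(u)+4J\le424I(u)+172J.$$
Thus the right side of (2.6) differs from $\frac12\mathbb E\langle\partial_\xi q,\xi\rangle$ by at most $298\varepsilon J$. Together with (2.5), this bounds the difference in the lemma by $300\varepsilon J$. It remains to use (2.4) and the equality $300\cdot21\,\varepsilon=1/2$. □

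To add up these errors we modify $\Psi$ by an entropy term. With $\mu$ ranging over the probability vectors with positive entries, define
$$W_\Psi(\mu):=\inf_b[\Psi(b)-\langle\mu,b\rangle],\qquad\Psi^\pm(a):=\sup_\mu[\langle\mu,a\rangle+W_\Psi(\mu)\pm H(\mu)].$$
By convexity,
$$W_\Psi(q(b))=\Psi(b)-\langle q(b),b\rangle.\tag{2.8}$$
So without the entropy term the supremum equals $\Psi(a)$, and
$$\Psi-\log p\le\Psi^-\le\Psi\le\Psi^+\le\Psi+\log p.\tag{2.9}$$
Jensen's inequality gives $\Psi(b+c)\le\Psi(b)+\log\sum_jq_j(b)e^{c_j}$. Taking $c_j=\log(\mu_j/q_j(b))$, we obtain, for all $b$ and $\mu$,
$$W_\Psi(\mu)\le\Psi(b)-\langle\mu,b\rangle-K(\mu|q(b)).\tag{2.10}$$

**2.4. Lemma.** *Under the conditions of Lemma 2.3, let $\Phi:=\mathbb E\Psi(\cdot+\eta)$. Then, for all $a$,*
$$\mathbb E\Psi^+(a+\xi)\le\Phi^+(a)\qquad\text{and}\qquad\mathbb E\Psi^-(a+\xi)\ge\Phi^-(a).$$

**Proof.** If $\mu_\xi$ is a random probability vector with mean $\mu$, then
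$$\mathbb EH(\mu_\xi)=H(\mu)-\mathbb EK(\mu_\xi|\mu).\tag{2.11}$$

For the first inequality, let $x\mapsto\mu_x$ be any measurable choice of positive probability vectors, and put $\mu:=\mathbb E\mu_\xi$. For every $b$, (2.10) at $b+\xi$ and (2.11) give
$$\begin{aligned}&\mathbb E[\langle\mu_\xi,a+\xi\rangle+W_\Psi(\mu_\xi)+H(\mu_\xi)]\\&\qquad\le\langle\mu,a-b\rangle+H(\mu)+\mathbb E\Psi(b+\xi)-\mathbb E\big[K(\mu_\xi|q(b+\xi))+K(\mu_\xi|\mu)\big].\end{aligned}$$
The sum of the two divergences is at least $\frac12d^2(q(b+\xi),\mu)$. By Lemma 2.3, the right side is therefore at most $\langle\mu,a-b\rangle+H(\mu)+\Phi(b)$. The infimum of this expression over $b$ is at most $\Phi^+(a)$.

The function $W_\Psi$ is finite and concave, hence continuous on the open simplex. The supremum defining $\Psi^+(a+x)$ may thus be restricted to a countable set, and nearly optimal $\mu_x$ can be chosen measurably. The first inequality follows.

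For the second, fix a positive $\mu$. The function $b\mapsto\mathbb E\Psi(b+\xi)-\langle\mu,b\rangle$ is unchanged when a constant is added to all coordinates of $b$. It is also at least $(\min_j\mu_j)(\max_jb_j-\min_jb_j)$. Hence it attains its minimum at some $b$, and at this point $\mu_\xi:=q(b+\xi)$ has mean $\mu$. By (2.8), (2.11) and Lemma 2.3,
$$\begin{aligned}\mathbb E\Psi^-(a+\xi)&\ge\langle\mu,a-b\rangle+\mathbb E\Psi(b+\xi)-H(\mu)+\mathbb EK(\mu_\xi|\mu)\\&\ge\langle\mu,a-b\rangle+\Phi(b)-H(\mu)\\&\ge\langle\mu,a\rangle+W_\Phi(\mu)-H(\mu).\end{aligned}$$
Take the supremum over $\mu$. □

**Proof of Theorem 2.1.** By scaling, assume that $B=\varepsilon$. Let $\eta_i$ be independent centered Gaussian vectors with the covariances of the $\xi_i$. Let $\Psi_k$ be the smoothed maximum with $\Gamma=\eta_{k+1}+\dots+\eta_n$, so that $\Psi_{k-1}=\mathbb E\Psi_k(\cdot+\eta_k)$. Apply Lemma 2.4 conditionally on $\xi_1,\dots,\xi_{k-1}$, for $k=n,\dots,1$. We get
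$$\mathbb E\Psi_n^+(a+Y)\le\Psi_0^+(a),\qquad\mathbb E\Psi_n^-(a+Y)\ge\Psi_0^-(a).$$
Since $\Psi_0(a)=\mathbb E\Psi_n(a+G)$, (2.9) implies
$$|\mathbb E\Psi_n(a+Y)-\mathbb E\Psi_n(a+G)|\le\log p.$$
Finally, $0\le\Psi_n(b)-\max_jb_j\le\log p$. So the left side of (2.1) is at most $2\log p=25200B\log p$. □

Because the vector $a$ is arbitrary, the theorem also controls distribution functions.

**2.5. Corollary.** *Under the conditions of Theorem 2.1, let $p\ge2$ and $\mathbb EY_j^2\ge n\sigma^2>0$ for all $j$. Then*
$$\sup_{y\in\mathbb R^p}\big|\mathbb P\{Y_j\le y_j\ \forall j\}-\mathbb P\{G_j\le y_j\ \forall j\}\big|\le C\Big(\frac{B^2\log^3p}{\sigma^2n}\Big)^{1/4}.$$

**Proof.** Let $U:=\max_j(Y_j-y_j)$ and $U':=\max_j(G_j-y_j)$. After adding a zero coordinate, Theorem 2.1 gives
$$|\mathbb E(U-x)_+-\mathbb E(U'-x)_+|\le\delta:=CB\log p\quad\text{for all }x.$$
For $s>0$,
$$I_{\{u>s\}}\le\frac{u_+-(u-s)_+}{s}\le I_{\{u>0\}}\le\frac{(u+s)_+-u_+}{s}\le I_{\{u>-s\}}.$$
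Using the values $x=-s,0,s$, we obtain
$$|\mathbb P\{U>0\}-\mathbb P\{U'>0\}|\le\frac{2\delta}s+\mathbb P\{-s<U'\le s\}.\tag{2.12}$$
Nazarov's inequality (Chernozhukov, Chetverikov and Kato (2017), Lemma A.1) states that the last probability is at most $Cs\sqrt{\log p}/\min_j(\mathbb EG_j^2)^{1/2}$. It remains to optimize over $s$. □

For fixed $B$ and $\sigma$, the bound tends to zero when $\log^3p=o(n)$. This condition cannot be relaxed. For i.i.d. skewed coordinates, Cramér's theorem on moderate deviations shows that the approximation fails when $\log^3p/n$ tends to a positive constant. We do not claim that the exponent $1/4$ is optimal.

**3. Accuracy of Rademacher penalties and oracle inequalities.** We return to the setting of Section 1.

**3.1. Theorem.** *Let $\mathcal F$ be a finite class or a class of indicators. For all $P$, $n$ and $t>0$,*
$$\mathbb P\Big\{|\rho_n(\mathcal F)-\mathbb E\Delta_n(\mathcal F)|>C\,\frac{h_n(\mathcal F,P)+t}{n}\Big\}\le6e^{-t}.$$

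Theorem 2.1 controls the bias of $\rho_n$. The bounded differences inequality would control its fluctuations only at the scale $n^{-1/2}$, so a finer bound is needed. Let $G_P$ be the centered Gaussian process with covariance $Pfg-Pf\,Pg$.

**3.2. Lemma.** *Let $\mathcal F$ have $p$ elements. Given numbers $a_f$, put $\Lambda(z):=\max_{f\in\mathcal F}(a_f+z(f))$. With probability at least $1-5e^{-t}$,*
$$\Big|\mathbb E_r\Lambda\Big(\sum_ir_i(\delta_{X_i}-P_n)\Big)-\mathbb E\Lambda(\sqrt n\,G_P)\Big|\le C(\log2p+t).$$

**Proof.** We may assume $p\ge2$. For $x\in S^n$, let $A(x):=\mathbb E_r\Lambda(\sum_ir_i(\delta_{x_i}-P))$, and write $X=(X_1,\dots,X_n)$. By Theorem 2.1,
$$|\mathbb EA(X)-\mathbb E\Lambda(\sqrt nG_P)|\le C\log p.$$

Fix $x$. Let $f^*=f^*(r)$ attain the maximum in the definition of $A(x)$, and put $c_i(x):=\mathbb E|\mathbb E(r_i|f^*)|$. For all $x'$,
$$A(x)-A(x')\le\sum_i\mathbb E\,r_i\big(f^*(x_i)-f^*(x_i')\big)\le\sum_{i:\,x_i\ne x_i'}c_i(x).\tag{3.1}$$
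If $E$ is an event of positive probability and $w:=\mathbb E(r|E)$, then
$$e^{\|w\|_2^2}\le\mathbb E(e^{\langle w,r\rangle}|E)\le e^{\|w\|_2^2/2}/\mathbb P(E).$$
So $\|w\|_2^2\le2\log(1/\mathbb P(E))$. Averaging over the events $\{f^*=f\}$ gives $\sum_ic_i(x)^2\le2\log p$.

By the convex distance inequality of Talagrand (1995), a function satisfying (3.1) with $\sum_ic_i(x)^2\le L^2$ deviates from its median by more than $u$ with probability at most $4e^{-u^2/(4L^2)}$. Its mean is consequently within $CL$ of its median. Hence $|A(X)-\mathbb EA(X)|\le C(\log2p+t)$ with probability at least $1-4e^{-t}$.

Replacing $P$ by $P_n$ changes $A(X)$ by at most $\mathbb E|\sum_ir_i|\,\Delta_n(\mathcal F)\le\sqrt n\Delta_n(\mathcal F)$. By Hoeffding's inequality, this is at most $(\log2p+t)^{1/2}$ with probability at least $1-e^{-t}$. □

**Proof of Theorem 3.1.** First let $h=\log(2\,\mathrm{card}\,\mathcal F)$. Take $a=0$ and the class $\mathcal F\cup\{1-f:f\in\mathcal F\}$. By Lemma 3.2 and Theorem 2.1, both $n\rho_n(\mathcal F)$ and $n\mathbb E\Delta_n(\mathcal F)$ are within $C(h+t)$ of $\sqrt n\,\mathbb E\|G_P\|_{\mathcal F}$, with probability at least $1-5e^{-t}$.

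Now let $\mathcal F$ consist of indicators, and let $h\ge1$ be given by the second definition. Suppose that $k=\lceil e^{3h}\rceil$ members of $\mathcal F$ have pairwise $L_1(P)$-distances greater than $8h/n$. The probability that some two of them agree on the sample is at most $\frac12k^2e^{-8h}<\frac12$. Then $h-1\ge\frac12\log k\ge\frac32h$, which is impossible. Hence there are $\mathcal F_0\subset\mathcal F$ with at most $e^{3h}$ elements and a map $\pi:\mathcal F\to\mathcal F_0$ such that $P|f-\pi f|\le8h/n$.

Let $\mathcal D:=\{f-\pi f:f\in\mathcal F\}$, and put
$$Z:=\mathbb E_r\sup_{g\in\mathcal D}\Big|\sum_ir_ig(X_i)\Big|,\qquad\beta:=\mathbb E\sup_{g\in\mathcal D}\sum_i|g(X_i)|.$$
The functions in $\mathcal D$ satisfy $g^2=|g|$. The number of their restrictions to the sample is at most $e^{3h}$ times the corresponding number for $\mathcal F$. The subgaussian maximal inequality and the Cauchy–Schwarz inequality therefore give $\mathbb EZ\le\sqrt{8\beta h}$.

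The same bound holds with $|g|$ in place of $g$. So, by symmetrization, $\beta\le8h+2\sqrt{8\beta h}$. Thus
$$\beta\le Ch,\qquad\mathbb EZ\le Ch,\qquad n\mathbb E\Delta_n(\mathcal D)\le2\mathbb EZ\le Ch.$$
By Khinchine's inequality,
$$n\rho_n(\mathcal D)\le Z+\sqrt n\sup_{g\in\mathcal D}|P_ng|\le Z+\sup_{g\in\mathcal D}\Big(\sum_ig(X_i)^2\Big)^{1/2}\le3Z.$$

Conditional Rademacher averages of functions bounded by one are self-bounding, so that
$$\mathbb P\{Z\ge\mathbb EZ+u\}\le\exp\{-u^2/(2\mathbb EZ+2u/3)\}$$
(Boucheron, Lugosi and Massart (2013), Chapters 3 and 6). Hence $n\rho_n(\mathcal D)\le C(h+t)$ with probability at least $1-e^{-t}$.

Passing from $\mathcal F$ to $\mathcal F_0$ changes $\rho_n$ by at most $\rho_n(\mathcal D)$, and $\mathbb E\Delta_n$ by at most $\mathbb E\Delta_n(\mathcal D)$. The finite case, applied to $\mathcal F_0$, completes the proof. □

Consider now a countable sieve $\{\mathcal F_m\}$ of classes as in Theorem 3.1. Let $h_m\ge h_n(\mathcal F_m,P)$ be known bounds and let $t_m>0$. With the constant $C$ of that theorem, put
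$$\mathrm{pen}(m):=\rho_n(\mathcal F_m)+\frac{t_m}{\sqrt n}+C\,\frac{h_m+t_m^2}{n}.$$
Let $\hat m$ and $\hat f\in\mathcal F_{\hat m}$ minimize $P_nf+\mathrm{pen}(m)$ up to $\delta>0$.

**3.3. Corollary.** *With probability at least $1-8\sum_me^{-t_m^2}$,*
$$P\hat f\le P_n\hat f+\mathrm{pen}(\hat m)\le\inf_m\Big[\inf_{f\in\mathcal F_m}Pf+\mathbb E\Delta_n(\mathcal F_m)+\frac{2t_m}{\sqrt n}+2C\,\frac{h_m+t_m^2}n\Big]+\delta.$$

**Proof.** By the bounded differences inequality, each of the bounds
$$\Delta_n(\mathcal F_m)\le\mathbb E\Delta_n(\mathcal F_m)+\frac{t_m}{\sqrt n},\qquad\inf_{f\in\mathcal F_m}P_nf\le\inf_{f\in\mathcal F_m}Pf+\frac{t_m}{\sqrt n}$$
fails with probability at most $e^{-2t_m^2}$. Apply also Theorem 3.1 with $t=t_m^2$. Outside all the exceptional events, $\Delta_n(\mathcal F_m)\le\mathrm{pen}(m)$ for every $m$, which gives the first inequality. The second follows from the definition of $\hat f$ and the upper bound on $\rho_n(\mathcal F_m)$. □

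So the ideal penalty enters the computable risk bound with constant one. Dimension bounds are needed only in a term of order $1/n$. The quantiles of $\Delta_n$ can be estimated as well.

**3.4. Corollary.** *Let $\mathcal F$ have $p$ elements, each with $\mathrm{Var}_Pf\ge\sigma^2>0$. With probability at least $1-1/n$,*
$$\sup_x\Big|\mathbb P_r\Big\{\Big\|n^{-1}\sum_ir_i(\delta_{X_i}-P_n)\Big\|_{\mathcal F}\le x\Big\}-\mathbb P\{\Delta_n(\mathcal F)\le x\}\Big|\le C\Big(\frac{\log^3(2pn)}{\sigma^2n}\Big)^{1/4}.$$

**Proof.** By Corollary 2.5, we may replace $\Delta_n(\mathcal F)$ by $n^{-1/2}\|G_P\|_{\mathcal F}$. This variable has a continuous distribution. By monotonicity, it suffices to consider its quantiles of orders $1/n,\dots,(n-1)/n$, at an additional cost $1/n$.

At each quantile, argue as in (2.12). Use Lemma 3.2 in place of Theorem 2.1, for the class $\mathcal F\cup\{1-f:f\in\mathcal F\}\cup\{0\}$ and with $t=\log(15n^2)$. Then $\delta=C\log(2pn)$. There are at most $3n$ applications of the lemma, so the total probability of failure is at most $1/n$. □

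**4. Lower bounds for arbitrary data dependent penalties.** In this section an estimator is any statistic, possibly randomized. It may use complete knowledge of $\mathcal F$, including the values of the functions outside the sample.

**4.1. Theorem.** *Let $100\le k\le n$. There exist a class $\mathcal F$ of indicators on a finite space, of VC-dimension less than $10k$, and a finite family $\mathcal P$ of distributions with $h_n(\mathcal F,P)\le k$, such that every estimator $T$ satisfies*
$$\max_{P\in\mathcal P}\mathbb P\Big\{|T-\mathbb E\Delta_n(\mathcal F)|\ge\frac k{16n}\Big\}\ge\frac13.$$

Together with Theorem 3.1, this shows that the minimax error for the hardest class with VC-entropy at most $k$ is exactly of order $k/n$. In terms of the VC-dimension $V$, the error is between the orders $V/n$ and $V\log(en/V)/n$. We do not know which of these is correct.

The next theorem deals with unrestricted classes. It allows the estimator to use $n'$ observations, where $n'$ need not equal $n$.

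**4.2. Theorem.** *Let $n\to\infty$ and $n'/n\to\lambda\in(0,\infty]$. Put*
$$\kappa:=\max(2,4/\lambda),$$
*and let $\varepsilon>0$.*

*(i) With $k:=\min(n',2n)$, the inequalities*
$$\mathbb E\Delta_n(\mathcal F)-\varepsilon\le2\rho_k(\mathcal F)\le\kappa\,\mathbb E\Delta_n(\mathcal F)+\varepsilon$$
*hold with probability tending to one, uniformly in $\mathcal F$ and $P$.*

*(ii) For all large $n$ there exist a class $\mathcal F$ of indicators on a finite space and two priors $\Pi_0,\Pi_1$ for $P$ with the following properties. The two resulting laws of $(X_1,\dots,X_{n'})$ are within $\varepsilon$ in total variation. Under $\Pi_0$, we always have $\mathbb E\Delta_n(\mathcal F)\le1/\kappa+\varepsilon$. Under $\Pi_1$, we have $\mathbb E\Delta_n(\mathcal F)\ge1-\varepsilon$ with probability at least $1-\varepsilon$.*

For $n'=n$ the meaning is as follows. Any statistic that bounds the ideal penalty from above, with high probability for all $P$, must overestimate it by a factor close to four for some $P$. Doubling the sample reduces the factor to two, and further observations do not reduce it at all.

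**5. Proofs of the lower bounds.** Both proofs compare two priors. The first uses the familiar limited independence of the values of a random polynomial. The second is a version, for sampling without replacement, of the moment matching method (see Lepski, Nemirovski and Spokoiny (1999)).

**Proof of Theorem 4.1.** Let $q$ be a large prime. Below, $o(1)$ refers to $q\to\infty$ with $k$ and $n$ fixed. Put
$$S:=(\mathbb F_q^2\times\{0,1\})\cup\{*\},\qquad A:=\mathbb F_q^2\times\{1\}.$$
For a polynomial $g$ of degree less than $k$, let $L_g:=\{(x,g(x),u):x\in\mathbb F_q,\ u\in\{0,1\}\}$. The class consists of the indicators of the sets
$$(A\setminus L_g)\cup E,\qquad E\subset L_g,\quad\mathrm{card}\,E\le k.$$

Consider any $10k$ points. The trace of $L_g$ on them is determined by at most $k$ of the points, since $k$ points of its graph determine $g$. So there are at most $\sum_{j\le k}\binom{10k}j\le(10e)^k$ such traces. The same bound holds for the traces of $E$. Since $(10e)^{2k}<2^{10k}$, the VC-dimension is less than $10k$.

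Put $\theta:=k/(2n)$. The distributions $P^0$ and $P^g$ give mass $1-\theta$ to $*$. They spread the remaining mass uniformly over $S\setminus\{*\}$ and over $L_g$, respectively.

Let $M$ be the number of observations different from $*$. It has mean $k/2$ and variance at most $k/2$. Hence $\mathbb E(M-k/2)_+\le\sqrt k/2$ and $\mathbb P\{M>k\}\le2/k$. The class has at most $2^M$ traces on the sample, so $h_n\le k$.

Under $P^0$, every set in the class has probability $\theta/2+o(1)$ and contains between $0$ and $M$ observations. Therefore
$$n\mathbb E\Delta_n\le k/4+\mathbb E(M-k/2)_++o(1)\le k/4+\sqrt k/2+o(1).$$
Under $P^g$, let $E$ consist of the first $\min(M,k)$ observations different from $*$. The resulting set has probability $o(1)$, so
$$n\mathbb E\Delta_n\ge\mathbb E\min(M,k)-o(1)\ge k/2-\sqrt k/2-o(1).$$
For large $q$, these two bounds are more than $k/8$ apart.

Now choose $g$ uniformly at random. Its values at any $k$ distinct arguments are independent and uniform. Thus the two laws of the sample agree on the event that $M\le k$ and the observed first coordinates are distinct. Their total variation distance is at most $2/k+o(1)<1/3$, so every test between them has an error probability of at least $1/3$. An estimator violating the theorem, thresholded at the middle of the gap, would give a better test. □

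**Proof of Theorem 4.2 (i).** Put $e(j):=j\,\mathbb E\Delta_j(\mathcal F)$ and $e(0):=0$. By Jensen's inequality and the triangle inequality, $e(j)\le e(j+1)\le e(j)+1$. Also, $e(j)/j$ is nonincreasing, because an empirical measure is the average of its leave-one-out versions.

Given that exactly $j$ of $r_1,\dots,r_k$ are positive, the expectation of $\|\sum_{i\le k}r_i(\delta_{X_i}-P)\|_{\mathcal F}$ lies between $e(j)$ and $e(j)+e(k-j)$. With $l:=\lceil k/2\rceil\le n$, it follows that
$$e(l)-\sqrt k\le\mathbb E\Big\|\sum_{i\le k}r_i(\delta_{X_i}-P)\Big\|_{\mathcal F}\le2e(l)+2\sqrt k.$$
Here $(k/2)\mathbb E\Delta_n\le e(l)\le n\mathbb E\Delta_n$. Multiply by $2/k$ and note that $4n/k\to\kappa$. Centering at $P_k$ instead of $P$ costs $O(k^{-1/2})$. By the bounded differences inequality, the random fluctuations are of the same order. □

For part (ii) we need two laws of a random subset of a large population that cannot be distinguished on a small part of it. The population is $[s]\times[N]$, where $[s]:=\{1,\dots,s\}$. The sets $\{u\}\times[N]$ are called *strata*. The parameters are chosen as follows.

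If $\lambda<2$, fix $s$ so large that $\lambda(1+1/s)(1/4+1/s)<\lambda/4+\varepsilon/2$. Put $\ell:=\lceil(1+1/s)n'/s\rceil$ and $\tau:=\ell s/4+\ell$, and call every $A\subset[s]$ admissible.

If $\lambda\ge2$, put $s:=2$ and $\ell:=\tau:=n'$, and call only $A=\{1\}$ admissible.

In both cases $N\ge\max(n,\ell)$ will be taken large after $n$ is fixed. A *profile* is a vector $w\in\{0,\dots,N\}^s$, listing the sizes of a subset in the strata. Call it *tame* if, for some admissible $A$,
$$\sum_{u\notin A}w_u\le\tau\qquad\text{and}\qquad\sum_{u\in A}(N-w_u)\le\tau.$$

Choose a subset with profile $w$ uniformly at random, and inspect $\ell$ fixed points in each stratum. Let $Q_w$ be the law, on $\{0,\dots,\ell\}^s$, of the numbers of inspected points that belong to the subset.

**5.1. Lemma.** *Let $w^*:=(n,\dots,n)$. There are probability distributions $\mu_0,\mu_1$ on profiles such that $\mu_0$ is supported on tame profiles, $\mu_1(w^*)>0$, and*
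$$\sum_w\mu_0(w)Q_w=\sum_w\mu_1(w)Q_w.$$

**Proof.** We first show that each $j\in\{0,\dots,\ell\}^s$ has an admissible $A$ with
$$\sum_{u\notin A}j_u\le\tau,\qquad\sum_{u\in A}(\ell-j_u)\le\tau.\tag{5.1}$$
For $\lambda\ge2$ this is obvious. For $\lambda<2$, put $\alpha:=\sum_uj_u/(\ell s)$ and let $A$ index the $\lceil\alpha s\rceil$ largest coordinates of $j$. Then $\sum_{u\in A}j_u\ge\alpha\ell\,\mathrm{card}\,A$. The two sums in (5.1) are therefore at most $\alpha(1-\alpha)\ell s$ and $(1-\alpha)\ell(\alpha s+1)$. Both are at most $\tau$.

Next fix an admissible $A$. For $z\in\{0,\dots,\ell\}^s$, define $j(z)$ and $w(z)$ by
$$j(z)_u=w(z)_u=z_u\quad(u\notin A),\qquad j(z)_u=\ell-z_u,\quad w(z)_u=N-z_u\quad(u\in A).$$
The law $Q_{w(z)}$ is supported on $\{j(z'):z'\le z\}$ and gives positive mass to $j(z)$. The set of those $z$ whose sums over $A$ and over its complement are both at most $\tau$ is closed under decreasing coordinates. For such $z$, the profile $w(z)$ is tame.

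By induction on $\sum_uz_u$, the point mass at $j(z)$ is, for each such $z$, a linear combination of laws $Q_w$ with tame $w$. By (5.1), every point of $\{0,\dots,\ell\}^s$ is of this form for some $A$.

Consequently $Q_{w^*}=\sum_{w\text{ tame}}c_wQ_w$ for some real numbers $c_w$. Move the negative terms to the left side and divide by the common total mass. The two sides define $\mu_1$ and $\mu_0$. □

**Proof of Theorem 4.2 (ii).** Let $S:=\{0,1\}^D$, where $D$ is chosen last, and let $\mathcal F$ consist of the $D$ coordinate functions.

To draw $P$ from $\Pi_i$, draw independent subsets $E_1,\dots,E_D$ of the population. Each has a profile drawn from $\mu_i$ and is uniform given its profile. Let $P$ be the law of
$$(I_{E_1}(\zeta),\dots,I_{E_D}(\zeta)),$$
where $\zeta$ is uniform in the population. The observations are thus the images of independent uniform points $\zeta_1,\zeta_2,\dots$

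*The laws of the sample.* Condition on $\zeta_1,\dots,\zeta_{n'}$. Suppose that they are distinct and that each stratum contains at most $\ell$ of them. The restrictions of $E_1,\dots,E_D$ to these points are independent. By symmetry within the strata, their common law is determined by $\sum_w\mu_i(w)Q_w$. By Lemma 5.1, it does not depend on $i$.

For large $n$ and $N$, the conditions on the points fail with probability at most $\varepsilon$. This follows from the law of large numbers when $\lambda<2$, and from the bound $n'^2/N$ on the probability of a repetition. Hence the total variation distance is at most $\varepsilon$, whatever $D$ is.

*The penalty under $\Pi_0$.* Each of the sets $E_1,\dots,E_D$ is obtained from some $A\times[N]$, with $A$ admissible, by adding at most $\tau$ points and removing at most $\tau$ points.

If $\lambda\ge2$, its probability is within $\tau/N$ of $1/2$. Hence $\Delta_n\le1/2+\tau/N$.

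If $\lambda<2$ and $\zeta_1,\dots,\zeta_n$ are distinct, its empirical measure is within $\tau/n$ of that of $A\times[N]$. The expected largest deviation over the sets $A\times[N]$ is at most $\sqrt{s/n}$. Therefore
$$\mathbb E\Delta_n\le\frac\tau n+\sqrt{\frac sn}+\frac{\tau+n^2}N,\qquad\text{where}\quad\frac\tau n\to\lambda\Big(1+\frac1s\Big)\Big(\frac14+\frac1s\Big).$$
In both cases $\mathbb E\Delta_n\le1/\kappa+\varepsilon$ for large $n$ and $N$.

*The penalty under $\Pi_1$.* Since $\mu_1(w^*)>0$, we can take $D$ so large that, with probability at least $1-\varepsilon$, every subset with profile $w^*$ occurs among $E_1,\dots,E_D$. Any $n$ points of the population lie in one such subset, and its probability is $n/N$. On this event, $\Delta_n\ge1-n/N\ge1-\varepsilon$ for every sample. □

**References**

Abernethy, J., Lee, C., Sinha, A. and Tewari, A. (2014) Online linear optimization via smoothing. *Proc. 27th Conference on Learning Theory*, 807–823.

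Arlot, S. (2009) Model selection by resampling penalization. *Electron. J. Statist.* 3, 557–624.

Bartlett, P., Boucheron, S. and Lugosi, G. (2002) Model selection and error estimation. *Machine Learning* 48, 85–113.

Boucheron, S., Lugosi, G. and Massart, P. (2013) Concentration Inequalities: A Nonasymptotic Theory of Independence. Oxford University Press.

Carmona, P. and Hu, Y. (2006) Universality in Sherrington–Kirkpatrick's spin glass model. *Ann. Inst. H. Poincaré Probab. Statist.* 42, 215–222.

Chatterjee, S. (2005) A simple invariance theorem. Preprint, arXiv:math/0508213.

Chernozhukov, V., Chetverikov, D. and Kato, K. (2013) Gaussian approximations and multiplier bootstrap for maxima of sums of high-dimensional random vectors. *Ann. Statist.* 41, 2786–2819.

Chernozhukov, V., Chetverikov, D. and Kato, K. (2017) Central limit theorems and bootstrap in high dimensions. *Ann. Probab.* 45, 2309–2352.

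Chernozhukov, V., Chetverikov, D., Kato, K. and Koike, Y. (2022) Improved central limit theorem and bootstrap approximations in high dimensions. *Ann. Statist.* 50, 2562–2586.

Chernozhukov, V., Chetverikov, D. and Koike, Y. (2023) Nearly optimal central limit theorem and bootstrap approximations in high dimensions. *Ann. Appl. Probab.* 33, 2374–2425.

Fang, X. and Koike, Y. (2021) High-dimensional central limit theorems by Stein's method. *Ann. Appl. Probab.* 31, 1660–1686.

Fromont, M. (2007) Model selection by bootstrap penalization for classification. *Machine Learning* 66, 165–207.

Giné, E. and Zinn, J. (1990) Bootstrapping general empirical measures. *Ann. Probab.* 18, 851–869.

Koltchinskii, V. (2001) Rademacher penalties and structural risk minimization. *IEEE Trans. Inform. Theory* 47, 1902–1914.

Lepski, O., Nemirovski, A. and Spokoiny, V. (1999) On estimation of the $L_r$ norm of a regression function. *Probab. Theory Related Fields* 113, 221–253.

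Prékopa, A. (1973) On logarithmic concave measures and functions. *Acta Sci. Math. (Szeged)* 34, 335–343.

Russo, D. and Van Roy, B. (2016) An information-theoretic analysis of Thompson sampling. *J. Mach. Learn. Res.* 17(68), 1–30.

Talagrand, M. (1995) Concentration of measure and isoperimetric inequalities in product spaces. *Publ. Math. IHÉS* 81, 73–205.
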